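\documentclass{article}
\usepackage{a4}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\hh}{\mathfrak{h}}
\newcommand{\ci}{c_{\mathrm{inv}}}
\newcommand{\yh}{y_{\varrho h}}
\newcommand{\ph}{p_{\varrho h}}

\title{A direct analysis of space-time finite element solvers for
distributed optimal control of the wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two results behind the space-time finite
element solvers of Langer, L\"oscher, Steinbach and Yang for tracking-type
optimal control of the wave equation: the error estimate for the $L^2$
regularization with $\varrho=h^4$, and the spectral equivalence of the Schur
complement and the mass matrix. Both follow from one bound for a discrete
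dual seminorm. For the error estimate, we compare the discrete state, which
minimizes a quadratic functional, with an interpolant of the target. On
shape regular simplicial meshes, with $\varrho$ tied to the local mesh size,
this gives the order $h^2$ for every $H^2$ target that satisfies the
homogeneous boundary condition and both homogeneous initial conditions. No
hypothesis on the continuous optimal state is needed. On quasi-uniform
meshes we also recover the estimate under the hypothesis of the original
paper, and we show that the exact order is $h^{3/2}$ if the initial velocity
of such a target is changed to a nonzero one. In $d$ space dimensions, the
lower mass lumping constant is corrected from $1/(d+2)$ to $1/(d+3)$.
\end{abstract}

\noindent
\textbf{Keywords:} Hyperbolic optimal control, space-time finite elements,
error estimates, Schur complement, mass lumping

\noindent
\textbf{MSC:} 49M05, 35L05, 65M60, 65M15, 65N22

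\section{Introduction}\label{sec:intro}
Given a target $y_d\in L^2(Q)$ on a space-time cylinder
$Q=\Omega\times(0,T)$ and a parameter $\varrho>0$, we look for a state
$y_\varrho$ and a control $u_\varrho$ that minimize
\begin{equation}\label{eq:ocp}
 \frac12\,\|y_\varrho-y_d\|_{L^2(Q)}^2+\frac{\varrho}{2}\,\|u_\varrho\|_U^2
 \quad\text{subject to}\quad
 \Box y_\varrho:=\partial_{tt}y_\varrho-\Delta_xy_\varrho=u_\varrho ,
\end{equation}
with homogeneous Dirichlet and initial conditions. The control is measured
either in $U=L^2(Q)$ ($L^2$ regularization) or in the dual of the test space
(energy regularization); see \cite{Lions,Troeltzsch} for the general theory.
Continuous piecewise linear space-time finite elements turn the reduced
optimality system into
\begin{equation}\label{eq:system}
 \begin{bmatrix}A_{\varrho h}&B_h\\ B_h^\top&-M_h\end{bmatrix}
 \begin{bmatrix}\mathbf p_h\\ \mathbf y_h\end{bmatrix}
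 =\begin{bmatrix}\mathbf 0\\-\mathbf y_{dh}\end{bmatrix},
\end{equation}
where $B_h$, $M_h$ and $A_{\varrho h}$ are the wave, mass and regularization
matrices.

Langer, L\"oscher, Steinbach and Yang \cite{Source} base their solvers for
\eqref{eq:system} on two results; we always refer to the arXiv version of
April 2024. The first one, \cite[Theorem~1]{Source}, is the estimate
\begin{equation}\label{eq:goal}
 \|\yh-y_d\|_{L^2(Q)}\le c\,h^2\,|y_d|_{H^2(Q)}
\end{equation}
for the discrete state of the $L^2$ regularization with $\varrho=h^4$, on
quasi-uniform meshes and for $H^2$ targets vanishing on the lateral boundary
and at $t=0$. It is obtained under a standing assumption on the continuous
solution, made in \cite[Proposition~1]{Source} and recalled in \eqref{eq:A}
below. The second one, \cite[Theorems~3 and~4]{Source}, is the spectral
equivalence of $M_h$ and the Schur complement
$S_{\varrho h}=B_h^\top A_{\varrho h}^{-1}B_h+M_h$, when $\varrho$ is the
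fourth ($L^2$) or second (energy) power of the mesh size.

The proof of \eqref{eq:goal} in \cite{Source} follows the elliptic analysis
in \cite{Elliptic}. It estimates $y_\varrho-y_d$ for the continuous problem,
establishes a C\'ea lemma for the rescaled pair of state and adjoint state,
and approximates both of them in $L^2$ and in $H^1$. The $H^1$ bounds
required in the last step are the ones that have to be assumed. The
continuous state is also the intermediate object in the analysis of mass
lumping for elliptic problems \cite{Lumping}, of the energy regularization
for the wave equation \cite{LS}, and of conforming Galerkin methods in the
abstract framework of \cite[Section~2.2]{Abstract}.

Here we do without this intermediate object. The discrete state minimizes
$\|z_h-y_d\|_{L^2(Q)}^2+|z_h|_*^2$, where $|\cdot|_*$ is a seminorm that is
defined on all of $H^1(Q)$ and satisfies $|v|_*\le c\,h\,|v|_{H^1(Q)}$. When
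$v$ is a finite element function, this bound gives the spectral equivalence.
When $v$ is the interpolation error of $y_d$, it gives \eqref{eq:goal} as
soon as $|y_d|_*\le c\,h^2|y_d|_{H^2(Q)}$, and the latter is Green's formula
if $\partial_ty_d(\cdot,0)=0$. The regularization error estimates, the C\'ea
lemma and the approximation of the adjoint state all drop out. The same
lines cover mass lumping and a variable $\varrho$.

One test function shows that the assumption of \cite{Source}, if valid as
$\varrho\to0$, forces $\partial_ty_d(\cdot,0)=0$, and that its validity for
the single value $\varrho=h^4$ still gives the required bound on $|y_d|_*$.
Hence we obtain the theorem of \cite{Source} in full. Separately, we show
that \eqref{eq:goal} fails as $h\to0$ whenever
$\partial_ty_d(\cdot,0)\ne0$, so that the assumption cannot simply be
deleted.

The tools are known. Writing a mixed method as a state-based problem with a
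discrete differential operator is customary in elliptic optimal control, see
\cite{Brenner}, and inserting a competitor into the functional is the basic
argument for Tikhonov regularization \cite{EHN}. Our proof of the spectral
equivalence condenses the Cauchy--Schwarz and inverse inequality arguments
of \cite{Source} into one step. The main simplification is that this step
also proves the error estimate.

Section~\ref{sec:prelim} fixes the setting and examines the assumption of
\cite{Source}. The error analysis is carried out in Section~\ref{sec:fem},
the Schur complement is treated in Section~\ref{sec:solvers}, and
Section~\ref{sec:conclusion} concludes the paper.

\section{Preliminaries}\label{sec:prelim}
Let $\Omega\subset\mathbb R^d$, $d=1,2,3$, be a bounded interval, Lipschitz
polygon or Lipschitz polyhedron. We write $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(Q)$, and
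add the subscript $\Omega$ for those of $L^2(\Omega)$. With
$\nabla=(\nabla_x,\partial_t)$, we have $|v|_{H^k(Q)}=\|\nabla^kv\|$. The
spaces $V=H^{1,1}_{0;0,}(Q)$ and $P=H^{1,1}_{0;,0}(Q)$ consist of the
functions in $H^1(Q)$ that vanish on $\partial\Omega\times(0,T)$ and, in
addition, at $t=0$ and at $t=T$, respectively. The wave operator is
represented by
\[
 b(v,q)=-\langle\partial_tv,\partial_tq\rangle
 +\langle\nabla_xv,\nabla_xq\rangle .
\]
For $v\in H^2(Q)$ and $q\in P$, Green's formula reads
\begin{equation}\label{eq:green}
 b(v,q)=\langle\Box v,q\rangle
 +\langle\partial_tv(\cdot,0),q(\cdot,0)\rangle_\Omega .
\end{equation}
If $y_d\in H^2(Q)$, we denote its initial velocity by
$g:=\partial_ty_d(\cdot,0)\in L^2(\Omega)$.

For the $L^2$ regularization, the optimal state $y_\varrho\in V$ and the
adjoint state $p_\varrho=-\varrho u_\varrho\in P$ are linked by the state
equation
\begin{equation}\label{eq:state}
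 b(y_\varrho,q)=-\varrho^{-1}\langle p_\varrho,q\rangle
 \quad\text{for all }q\in P .
\end{equation}
The standing assumption of \cite[Proposition~1]{Source} is that
\begin{equation}\label{eq:A}\tag{A}
 |y_\varrho-y_d|_{H^1(Q)}\le c_0\,\varrho^{1/4}\,\|\Box y_d\|,\qquad
 |p_\varrho|_{H^1(Q)}\le c_0\,\varrho^{3/4}\,\|\Box y_d\| .
\end{equation}
The following lemma serves only to connect \eqref{eq:A} with the condition
$g=0$. It is not needed for targets that are known to satisfy $g=0$.

\begin{lemma}\label{lem:A}
Let $y_d\in V\cap H^2(Q)$ and $0<h\le|Q|^{1/(d+1)}$. If \eqref{eq:A} holds
for $\varrho=h^4$, then
\begin{equation}\label{eq:gbound}
 |\langle g,\phi\rangle_\Omega|\le c\,h^{1/2}\,\|\Box y_d\|\,
 \big(\|\phi\|_\Omega+h\,\|\nabla_x\phi\|_\Omega\big)
 \quad\text{for all }\phi\in H^1_0(\Omega),
\end{equation}
where $c$ depends only on $c_0$ and $Q$. In particular, $g=0$ if
\eqref{eq:A} holds with a fixed $c_0$ along a sequence $\varrho\to0$.
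\end{lemma}

\begin{proof}
Put $\delta=\min\{h,T\}$, which is comparable to $h$, and
\[
 w=\phi(x)\,t\,(1-t/\delta)_+^2,\qquad
 q=\partial_tw=\phi(x)\,(1-t/\delta)_+(1-3t/\delta).
\]
Then $q\in P$, $q(\cdot,0)=\phi$, and $w$ vanishes at $t=0$ and $t=T$. By
\eqref{eq:green}, \eqref{eq:state} and integration by parts in time,
\[
 \langle g,\phi\rangle_\Omega=b(y_d-y_\varrho,q)
 +h^{-4}\langle\partial_tp_\varrho,w\rangle-\langle\Box y_d,q\rangle .
\]
By \eqref{eq:A}, the modulus of the right-hand side is at most
$\|\Box y_d\|\,(c_0h\|\nabla q\|+c_0h^{-1}\|w\|+\|q\|)$. Scaling $t$ by
$\delta$ bounds each of $h\|\nabla q\|$, $h^{-1}\|w\|$ and $\|q\|$ by
$c\,h^{1/2}(\|\phi\|_\Omega+h\|\nabla_x\phi\|_\Omega)$. For the last
assertion, let $h\to0$ with $\phi$ fixed.
\end{proof}

\section{Space-time finite element error estimates}\label{sec:fem}
Let $\mathcal T_h$ belong to a shape regular family of admissible simplicial
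meshes of $Q$, with $h_\tau=|\tau|^{1/(d+1)}$ and $h=\max_\tau h_\tau$. Let
$S_h^1$ be the space of continuous piecewise linear functions,
$Y_h=S_h^1\cap V$, and $P_h=S_h^1\cap P$. To treat constant and variable
regularization together, we use a mesh size function $\hh$. In the
\emph{uniform case}, the meshes are globally quasi-uniform and
$\hh\equiv h$. In the \emph{variable case}, $\hh|_\tau=h_\tau$. Generic
constants $c$ depend only on $Q$ and on the shape regularity and, in the
uniform case, the quasi-uniformity of the meshes.

We use three standard facts. First, the global (uniform case) or elementwise
(variable case) inverse inequality with constant $\ci$, see
\cite[Chapter~4]{BS}, gives
\begin{equation}\label{eq:inv}
 \|\hh\nabla v_h\|\le\ci\|v_h\|,\qquad
 \|\hh^{-1}\nabla v_h\|\le\ci\|\hh^{-2}v_h\|
 \quad\text{for all }v_h\in S_h^1 .
\end{equation}
Second, in the uniform case, scaling on the elements with a face at $t=0$
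gives
\begin{equation}\label{eq:trace}
 \|v_h(\cdot,0)\|_\Omega+h\,\|\nabla_xv_h(\cdot,0)\|_\Omega
 \le c\,h^{-1/2}\|v_h\|\quad\text{for all }v_h\in S_h^1 .
\end{equation}
Third, the Scott--Zhang operator \cite{SZ}, with Dirichlet faces chosen for
the Dirichlet nodes, is a linear map $\Pi_h:V\to Y_h$. Summing its local
error estimates yields
\begin{equation}\label{eq:sz}
 \|v-\Pi_hv\|+\|\hh\nabla(v-\Pi_hv)\|\le c\,\|\hh^k\nabla^kv\|
 \quad\text{for all }v\in V\cap H^k(Q),\ k=1,2 .
\end{equation}

The lumped mass matrix is defined elementwise by the quadratic form
$\frac{|\tau|}{d+2}\sum_iv_i^2$, where $v_1,\dots,v_{d+2}$ are the values of
$v_h$ at the vertices of $\tau$. Since
\begin{equation}\label{eq:element}
 \|v_h\|_{L^2(\tau)}^2=\frac{|\tau|}{(d+2)(d+3)}
 \Big[\sum_iv_i^2+\Big(\sum_iv_i\Big)^2\Big],
\end{equation}
the Cauchy--Schwarz inequality shows that
\begin{equation}\label{eq:lump}
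 \frac1{d+3}\,\frac{|\tau|}{d+2}\sum_iv_i^2\le\|v_h\|_{L^2(\tau)}^2
 \le\frac{|\tau|}{d+2}\sum_iv_i^2 .
\end{equation}

\subsection{The discrete minimum principle}
Let $a$ be the inner product on $P_h$ with matrix $A_{\varrho h}$, and let
$\|\cdot\|_a$ be its norm. The three choices made in \cite{Source} are:
\begin{itemize}
\item[(L)] the $L^2$ regularization with $\varrho=\hh^4$, where
$\|q_h\|_a=\|\hh^{-2}q_h\|$;
\item[(D)] its lumped version, where $\|q_h\|_a\ge\|\hh^{-2}q_h\|$ by
\eqref{eq:lump};
\item[(E)] the energy regularization with $\varrho=\hh^2$, where
$\|q_h\|_a=\|\hh^{-1}\nabla q_h\|$.
\end{itemize}
The system \eqref{eq:system} asks for $(\ph,\yh)\in P_h\times Y_h$ such that
\begin{equation}\label{eq:discrete}
 a(\ph,q_h)+b(\yh,q_h)=0,\qquad
 -b(z_h,\ph)+\langle\yh,z_h\rangle=\langle y_d,z_h\rangle
\end{equation}
for all $(q_h,z_h)\in P_h\times Y_h$. The rescaling of the adjoint state
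used in \cite{Source} does not change $\yh$.

For $v\in H^1(Q)$, define $Rv\in P_h$ by $a(Rv,q_h)=b(v,q_h)$ for all
$q_h\in P_h$, and put
\[
 \langle v,w\rangle_*:=a(Rv,Rw),\qquad
 |v|_*:=\|Rv\|_a=\sup_{q_h\in P_h,\ \|q_h\|_a\le1}b(v,q_h).
\]

\begin{lemma}\label{lem:min}
For any inner product $a$ on $P_h$ and any $y_d\in L^2(Q)$, the system
\eqref{eq:discrete} has a unique solution, and
\begin{equation}\label{eq:min}
 \|\yh-y_d\|^2+|\yh|_*^2\le\|z_h-y_d\|^2+|z_h|_*^2
 \quad\text{for all }z_h\in Y_h .
\end{equation}
\end{lemma}

\begin{proof}
The first equation says that $\ph=-R\yh$. The second one then becomes
\begin{equation}\label{eq:schur}
 \langle\yh,z_h\rangle+\langle\yh,z_h\rangle_*=\langle y_d,z_h\rangle
 \quad\text{for all }z_h\in Y_h ,
\end{equation}
which is the Euler equation of the strictly convex quadratic functional in
\eqref{eq:min}.
\end{proof}

\begin{lemma}\label{lem:key}
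Let $\gamma=\ci$ for {\rm(L)} and {\rm(D)}, and $\gamma=1$ for {\rm(E)}.
Then
\begin{equation}\label{eq:key}
 |v|_*\le\gamma\,\|\hh\nabla v\|\quad\text{for all }v\in H^1(Q).
\end{equation}
\end{lemma}

\begin{proof}
We have
$b(v,q_h)\le\|\hh\nabla v\|\,\|\hh^{-1}\nabla q_h\|
\le\gamma\,\|\hh\nabla v\|\,\|q_h\|_a$,
where the last step is \eqref{eq:inv} for (L) and (D), and an identity for
(E).
\end{proof}

\subsection{The $L^2$ regularization}
We can now prove the error estimate. Its first assertion and part (b), for
the choice (L), are \cite[Theorem~1]{Source}. Part (a) replaces the
assumption on the unknown solution by a condition on the data.

\begin{theorem}\label{thm:error}
For $y_d\in L^2(Q)$ and any inner product $a$ on $P_h$, there holds
$\|\yh-y_d\|\le\|y_d\|$. Now let $a$ be given by {\rm(L)} or {\rm(D)}, and
let $y_d\in V\cap H^2(Q)$. Suppose that
\begin{itemize}
\item[\rm(a)] $\partial_ty_d(\cdot,0)=0$, in the uniform or the variable
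case, or that
\item[\rm(b)] \eqref{eq:A} holds for $\varrho=h^4$, in the uniform case.
\end{itemize}
Then, with a constant that under {\rm(b)} also depends on $c_0$,
\[
 \|\yh-y_d\|\le c\,\|\hh^2\nabla^2y_d\|\le c\,h^2\,|y_d|_{H^2(Q)} .
\]
\end{theorem}

\begin{proof}
The first assertion is \eqref{eq:min} with $z_h=0$. Taking $z_h=\Pi_hy_d$
instead, and applying \eqref{eq:key} and \eqref{eq:sz}, we get
\begin{equation}\label{eq:chain}
 \|\yh-y_d\|\le\|\Pi_hy_d-y_d\|+|\Pi_hy_d-y_d|_*+|y_d|_*
 \le c\,\|\hh^2\nabla^2y_d\|+|y_d|_* .
\end{equation}
By \eqref{eq:green}, all $q_h\in P_h$ satisfy
\begin{equation}\label{eq:consistency}
 b(y_d,q_h)\le\|\hh^2\Box y_d\|\,\|q_h\|_a
 +\langle g,q_h(\cdot,0)\rangle_\Omega .
\end{equation}
Under (a), the last term is zero. Under (b), it is at most
$c\,\|\Box y_d\|\,\|q_h\|\le c\,h^2\|\Box y_d\|\,\|q_h\|_a$, by
\eqref{eq:gbound} with $\phi=q_h(\cdot,0)$ and \eqref{eq:trace}. In both
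cases, $|y_d|_*\le c\,\|\hh^2\Box y_d\|\le c\,\|\hh^2\nabla^2y_d\|$.
\end{proof}

\begin{remark}\label{rem:rough}
For $y_d\in V$, the choice $z_h=\Pi_hy_d$ and \eqref{eq:sz} with $k=1$ give
$\|\yh-y_d\|\le c\,\|\hh\nabla y_d\|$ for each of {\rm(L)}, {\rm(D)} and
{\rm(E)}. Since $y_d\mapsto\yh-y_d$ is linear, interpolation yields the order
$h^s$ for $y_d\in[L^2(Q),V]_s$, $0\le s\le1$. The estimates of order $s>1$
for the energy regularization, which \cite{Source} quotes from \cite{LS},
are not considered here.
\end{remark}

\subsection{Targets with nonzero initial velocity}
The wording of \cite[Theorem~1]{Source} does not repeat the assumption
\eqref{eq:A}, although the proof uses it. The next result, which plays no
role in the proofs of our two theorems, shows that \eqref{eq:goal} is false
without a further condition. For a fixed target in $V\cap H^2(Q)$ and in the
uniform case, condition (a) is therefore necessary and sufficient for the
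order $h^2$.

\begin{proposition}\label{prop:sharp}
Consider {\rm(L)} or {\rm(D)} in the uniform case, and let
$y_d\in V\cap H^2(Q)$. Then
\[
 \|\yh-y_d\|\le c\,\big(h^2|y_d|_{H^2(Q)}+h^{3/2}\|g\|_\Omega\big).
\]
If $g\ne0$, then $\liminf_{h\to0}h^{-3/2}\|\yh-y_d\|>0$.
\end{proposition}

\begin{proof}
The upper bound follows from \eqref{eq:chain}, \eqref{eq:consistency} and
\eqref{eq:trace}. Let $g\ne0$, and suppose that
$E_h:=\|\yh-y_d\|=o(h^{3/2})$ along a sequence $h\to0$. Below, $C$ may
depend on $y_d$, but not on $h$ or on the parameter $m$. By \eqref{eq:key},
\eqref{eq:inv} and \eqref{eq:sz},
\begin{equation}\label{eq:s1}
 |\yh-y_d|_*\le c\,\|\yh-\Pi_hy_d\|+|\Pi_hy_d-y_d|_*
 \le C\,(E_h+h^2)=o(h^{3/2}).
\end{equation}

Fix $\phi\in C_0^\infty(\Omega)$ with $\langle g,\phi\rangle_\Omega=1$. Let
$q_h\in P_h$ agree with $\phi$ at the nodes with $t=0$ and vanish at all
other nodes. Then $\|q_h\|\le Ch^{1/2}$, and $q_h(\cdot,0)\to\phi$
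uniformly. Hence $b(y_d,q_h)\to1$ by \eqref{eq:green}, while
$\|q_h\|_a\le Ch^{-3/2}$, where \eqref{eq:lump} is used for (D). So there is
a $c_1>0$ such that, for small $h$,
\begin{equation}\label{eq:s2}
 |y_d|_*\ge c_1h^{3/2}.
\end{equation}

Next, fix $m\ge1$ and a smooth function $\chi$ with $\chi=1$ near $0$ and
$\chi=0$ on $[1,\infty)$. For $\delta=mh\le T$, put $v=\chi(t/\delta)\,y_d$
and $z_h=\Pi_hv$. As $y_d\in H^2(Q)$ vanishes at $t=0$, we have
\[
 \|\partial_ty_d(\cdot,t)\|_\Omega\le C,\qquad
 \|y_d(\cdot,t)\|_\Omega\le Ct,\qquad
 \|\nabla_xy_d(\cdot,t)\|_\Omega\le Ct^{1/2}.
\]
The product rule gives $\|v\|\le C\delta^{3/2}$ and
$|v|_{H^2(Q)}\le C\delta^{-1/2}$. Since $y_d-v$ vanishes near $t=0$, it
follows from \eqref{eq:green}, \eqref{eq:key} and \eqref{eq:sz} that
\begin{equation}\label{eq:s3}
 |y_d-z_h|_*\le h^2\|\Box(y_d-v)\|+|v-z_h|_*\le Cm^{-1/2}h^{3/2},
 \qquad\|z_h\|\le C(mh)^{3/2}.
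\end{equation}

Finally, \eqref{eq:schur} gives
$|\yh|_*^2=\langle\yh,\yh-z_h\rangle_*+\langle y_d-\yh,z_h\rangle$, and thus
\[
 |\yh|_*^2\le|\yh-z_h|_*^2+2E_h\|z_h\| .
\]
We divide by $h^3$ and let $h\to0$. By \eqref{eq:s1}--\eqref{eq:s3}, we
obtain $c_1^2\le C/m$, which is false for large $m$.
\end{proof}

\begin{remark}
The smooth target $t^2\prod_i\sin(\pi x_i)$ of \cite[Example~1]{Source}
satisfies {\rm(a)}, so its order $h^2$ now holds without \eqref{eq:A}. The
target $\sin(\pi x)\sin(\pi t)$ from the appendix of \cite{Source} has
$g\ne0$ and $\Box y_d=0$. By Lemma~\ref{lem:A} it violates \eqref{eq:A}, and
by Proposition~\ref{prop:sharp} its exact order is $h^{3/2}$. The last term
of \eqref{eq:green}, which causes this loss, is omitted in the proof of
\cite[Lemma~1]{Source}.
\end{remark}

\section{Solvers}\label{sec:solvers}
Let $M_h$ be the mass matrix of $Y_h$, and let $D_h=\operatorname{lump}(M_h)$.
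The next theorem covers \cite[Theorems~3 and~4]{Source} at once, with the
same upper constants, namely $1+\ci^4$ for (L) and (D), and $1+\ci^2$ for
(E). The leftmost constant is discussed in Remark~\ref{rem:constant}.

\begin{theorem}\label{thm:spectral}
For each of {\rm(L)}, {\rm(D)} and {\rm(E)}, in the uniform and in the
variable case, and with $\gamma$ from Lemma~\ref{lem:key},
\[
 (d+3)^{-1}D_h\le M_h\le S_{\varrho h}\le(1+\gamma^2\ci^2)\,M_h
 \le(1+\gamma^2\ci^2)\,D_h .
\]
\end{theorem}

\begin{proof}
If $z_h\in Y_h$ has the coefficient vector $\mathbf z$, then $Rz_h$ has the
coefficient vector $A_{\varrho h}^{-1}B_h\mathbf z$. Hence
$(S_{\varrho h}\mathbf z,\mathbf z)=\|z_h\|^2+|z_h|_*^2$, and
$|z_h|_*\le\gamma\ci\|z_h\|$ by \eqref{eq:key} and \eqref{eq:inv}. The two
outer inequalities are \eqref{eq:lump}.
\end{proof}

\noindent
Thus the conjugate gradient method for
$S_{\varrho h}\mathbf y_h=\mathbf y_{dh}$, preconditioned by $D_h$, works with
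a condition number of at most $(d+3)(1+\gamma^2\ci^2)$. For (D), the matrix
$A_{\varrho h}$ is diagonal, so that $S_{\varrho h}$ is cheap to apply, and
Theorem~\ref{thm:error} shows that the order $h^2$ is retained under (a) or
(b).

\begin{remark}\label{rem:constant}
In \cite{Source}, the leftmost constant is given as $(d+2)^{-1}$. That value
belongs to simplices in $\mathbb R^d$ and is too large for simplices in
$\mathbb R^{d+1}$. Indeed, let $d=1$, and divide $Q=(0,1)^2$ into $n^2$
squares, each cut by its rising diagonal. Let $z_h\in Y_h$ take the value
$\cos(2\pi(i+j)/3)$ at each free node $(i/n,j/n)$. On all but $O(n)$
triangles, the three nodal values have sum $0$ and sum of squares $3/2$. By
\eqref{eq:element}, the quotient
$(M_h\mathbf z,\mathbf z)/(D_h\mathbf z,\mathbf z)$ tends to $1/4<1/3$. The
correction does not affect the robustness of the preconditioner $D_h$.
\end{remark}

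\section{Conclusion and outlook}\label{sec:conclusion}
We have derived the error estimate and the Schur complement bounds of
\cite{Source} from the minimum principle \eqref{eq:min} and the single
inequality \eqref{eq:key}. For targets in $V\cap H^2(Q)$ and the $L^2$
regularization with $\varrho=h^4$ on quasi-uniform meshes, the order of
convergence is decided by the initial velocity: the error is $O(h^2)$ if it
vanishes, and of exact order $h^{3/2}$ otherwise. In the first case, the
estimate remains valid with the variable parameter $\varrho=h_\tau^4$ on
shape regular meshes, with or without mass lumping.

Lemmas~\ref{lem:min} and~\ref{lem:key} use no property of the wave operator
other than the pointwise bound of the integrand of $b(v,q)$ by
$|\nabla v|\,|\nabla q|$. It is therefore natural to try the same argument
for other second-order state equations, and for state constraints whenever
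an admissible interpolant of the target is available.

\end{document}
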